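# Distributed Δ/2-defective 4-coloring requires polynomial (in Δ) time

Claude

*Autonomous unpublished manuscript*

## Abstract

A coloring is *d-defective* if every vertex shares its color with at most $d$ neighbors. The $(\Delta+1)$-coloring algorithm of Barenboim and Elkin (STOC'09) is built on Procedure Refine, which turns a legal $\chi$-coloring into a $\lfloor\Delta/p\rfloor$-defective $p^2$-coloring in $\chi+1$ rounds. From scratch this takes $O(\Delta+\log^* n)$ rounds. Since then $(\Delta+1)$-coloring has been accelerated to $O(\sqrt\Delta+\log^* n)$ rounds.

We show that the subroutine admits no such acceleration. For every constant $p\ge2$, every deterministic algorithm for its task needs
$$\Omega\big(\min\{\chi,\ \Delta^{2/3}/\log^{1/3}\Delta,\ \log_\Delta n\}\big)$$
rounds, even on trees. Thus Procedure Refine is time-optimal whenever $\chi$ is the smallest of the three terms, and for large $n$, $\lfloor\Delta/2\rfloor$-defective 4-coloring is polynomially harder than $(\Delta+1)$-coloring. For defect $(1/p+\epsilon)\Delta$ we prove that $\Omega(1/\epsilon)$ rounds are needed when $\Delta$ and $n$ are large, and we improve the upper bound from $O(\epsilon^{-2}+\log^* n)$ to $O(\epsilon^{-3/2}+\log^* n)$. Finally, for three and four colors and constant $\Delta\ge17$, we determine the smallest defect achievable deterministically in $o(\log n)$ rounds to within an additive 3.

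## 1 Introduction

We work in the LOCAL model. The network is an $n$-vertex graph of maximum degree $\Delta$ whose vertices have distinct identifiers. In each synchronous round, neighbors exchange messages of arbitrary size. The running time of an algorithm is its number of rounds.

### 1.1 The Running Time of Defective Coloring

Barenboim and Elkin [BE09] and Kuhn [K09] used defective colorings to compute a $(\Delta+1)$-coloring in $O(\Delta+\log^* n)$ time. Procedure Refine of [BE09] sweeps over the classes of a legal $\chi$-coloring twice, in opposite orders. In each sweep a vertex takes the number in $\{1,\dots,p\}$ that is least used by the neighbors preceding it. The resulting pairs form a $\lfloor\Delta/p\rfloor$-defective $p^2$-coloring.

Kuhn [K09] obtains the same defect in $O(\log^* n)$ time, with $O(p^2)$ colors. Running his algorithm before the sweeps gives exactly $p^2$ colors and defect $(1/p+\epsilon)\Delta$ in $O(\epsilon^{-2}+\log^* n)$ time. Fuchs and Kuhn [FK26a] extended the two sweeps to lists. They also showed that $(\Delta+1)$-coloring needs only $O(\sqrt\Delta+\log^* n)$ time [FK26b]. It is natural to ask whether the sweeps, too, can be replaced by something much faster.

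We prove that, for constant $p\ge2$ and every $s\ge0$, computing a $(\Delta/p+s)$-defective $p^2$-coloring of a legally $\chi$-colored tree deterministically takes
$$\Omega\Big(\min\Big\{\chi,\ \frac{\Delta}{s+1},\ \frac{\Delta^{2/3}}{\log^{1/3}\Delta},\ \log_\Delta n\Big\}\Big)$$
rounds. For randomized algorithms the last term becomes $\log_\Delta\log n$. For non-constant $p$ the bound loses a factor polynomial in $p$. We also give a faster algorithm for defect $(1/p+\epsilon)\Delta$.

Table 1 compares the bounds. Its first row is tight. We do not close the gaps in the other two rows.

| Defect | Input | Upper bound | Lower bound (this paper) |
|---|---|---|---|
| $\lfloor\Delta/p\rfloor$ | legal $\chi$-coloring | $\chi+1$ [BE09] | $\Omega(\chi)$ |
| $\lfloor\Delta/p\rfloor$ | none | $O(\Delta+\log^* n)$ [BE09] | $\Omega(\Delta^{2/3}/\log^{1/3}\Delta)$ |
| $(1/p+\epsilon)\Delta$ | none | $O(\epsilon^{-3/2}+\log^* n)$, this paper | $\Omega(1/\epsilon)$ |

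*Table 1. Coloring with $p^2$ colors. The lower bounds assume that $p\ge2$ is constant, that $n$ is large, and that $\chi$ and $1/\epsilon$ are at most $\Delta^{2/3}/\log^{1/3}\Delta$.*

### 1.2 The Smallest Defect with Three and Four Colors

One may also try to lower the defect of Procedure Refine. Call a problem *hard* if it requires $\Omega(\log_\Delta n)$ deterministic time. Balliu et al. [BHL+19] showed that two colors with defect $\Delta-2$ are hard, and that three colors with defect at least $(2\Delta-4)/3$ take $O(\Delta+\log^* n)$ time. Three colors are hard for defect at most $(\Delta-3)/2$ [BBK+24], and $k$ colors are hard for defect at most $\Delta/k-1$ [BBKO22].

We show that for $\Delta\ge17$, $k$ colors are hard for every defect below $\lfloor2\Delta/k\rfloor-k+1$. Hence the threshold is $2\Delta/3-O(1)$ for three colors. For four colors, the defect of Procedure Refine is within 3 of the threshold.

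### 1.3 Our Techniques

An adversary reveals the neighborhood of a vertex one layer at a time. At each moment we describe the vertex by a *state*. The state consists of a distribution $\mu$ on its final color, and a forecast of how much this distribution will move in each later round. Each incident edge charges the vertex a convex cost, which in the end indicates whether the edge is monochromatic.

The costs $A$ and $B$ at the two ends of an edge satisfy $AB\ge\langle\mu,\mu'\rangle$. With $k$ colors this accounts for defect $\Delta/\sqrt k$. Our main lemma strengthens the inequality by a term that is positive when the two distributions move in the same round, in correlated directions. A vertex has only $T$ rounds in which to settle its color, so this term averages $\Omega(1/T)$. The defect therefore grows by $\Omega(\Delta/T)$.

The adversary must realize fractional choices by actual neighbors. Discrepancy rounding and a strongly convex regularizer keep its total loss at $O(\sqrt{T\log T})$. Comparing this loss with $\Delta/T$ gives the exponent $2/3$.

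### 1.4 Related Work

Fuchs and Kuhn [FK26a] proved that a restricted class of two-sweep algorithms cannot have relative defect below $1/\sqrt k$. That result does not concern running time. Lower bounds linear in $\Delta$ are known for maximal matching and maximal independent set [BBH+19]. For $O(\Delta)$-coloring, Balliu et al. [BBd+26] recently proved a bound of $\Omega(\min\{\log\Delta/\log\log\Delta,\log_\Delta n\})$. We know of no earlier bound polynomial in $\Delta$ for a defective coloring problem with constantly many colors that is solvable in $f(\Delta)+O(\log^* n)$ time.

Our alternation of vertex views and edge views comes from round elimination [B19]. Identifier graphs were used in [BCG+22] to adapt the games of Marks [M16]. The sets $U$ of Section 2 follow [BBKO22, BBd+26]. The basic product inequality is an analogue of Kitaev's bound for coin flipping (see [ABDR04]), and the gain of $1/T$ is in the spirit of Cleve's bound [C86]. The rounding is that of Beck and Fiala [BF81], and the regularizer is a standard one in online learning. The polynomial trials of Section 5 follow [L92, K09, BEG18, M21].

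### 1.5 The Structure of the Paper

Section 2 defines views. Section 3 constructs the cost functions, and Section 4 derives the lower bound from them. Section 5 presents the faster algorithm. Section 6 treats three and four colors. Two lemmas with standard proofs are proved in the appendix.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Identifiers belong to $[n]$, and all vertices know $n$ and $\Delta$. The norm $\|\cdot\|$ is Euclidean. In norms and inner products, a matrix is treated as the vector of its entries. The symbols $O_k$ and $\Omega_k$ hide factors polynomial in $k$. In the lower bounds, $k,\chi\ge2$, $T\ge1$ and $\Delta\ge17$.

**Lemma 2.1.** There is a graph on $[N]$, with $N\le\Delta^{150T}$ and girth greater than $2T+2$, whose edges have types in $[\Delta]$, such that:

1. Every vertex is incident to an edge of every type.
2. If $(i,j)$ is a uniformly random ordered pair forming an edge of a given type, then for all $a,b:[N]\to[-1,1]$,
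$$|\mathbb E[a(i)b(j)]-\bar a\,\bar b|\le\Delta^{-3},$$
where $\bar a$ and $\bar b$ are the averages over $[N]$.

The proof appears in the appendix.

A *label* consists of an identifier in $[N]$ and an input color in $[\chi]$. Two labels are *$e$-compatible* if their identifiers form an edge of type $e$ and their input colors differ. For problems without an input coloring, the colors are omitted.

Consider the infinite $\Delta$-regular tree in which every vertex has one edge of each type. We call these edges its *ports*. We label parts of the tree so that the ends of every edge of type $e$ are $e$-compatible.

- A *vertex $t$-view* $w$ is a labeling of the ball of radius $t$ around a vertex $u$.
- An *edge $t$-view* $z$ of a directed edge $(u,v)$ is a labeling of the union of the balls of radius $t$ around $u$ and $v$. The same labeling, seen from $(v,u)$, is denoted $\bar z$.

We write $w\to_e z$ if the edge $t$-view $z$, at port $e$ of $u$, extends the vertex $t$-view $w$ of $u$. We write $z\to w$ if the vertex $(t+1)$-view $w$ of $u$ extends $z$. Extensions always exist, and they combine in two ways.

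- **(V1)** Any extensions $w\to_e z_e$, one for each port, together form a vertex $(t+1)$-view.
- **(V2)** If $z\to w$ and $\bar z\to w'$, then $w$ and $w'$ together form an edge $(t+1)$-view $z'$ with $w\to_e z'$ and $w'\to_e\bar z'$.

A *rule* maps vertex $T$-views to $[k]$. It has *defect $d$* if, in every vertex $(T+1)$-view, at most $d$ neighbors receive the color of the center.

**Lemma 2.2.** Suppose that an algorithm computes a $d$-defective $k$-coloring of $n$-vertex trees of maximum degree $\Delta$ in fewer than $T$ rounds. Then a rule with defect $d$ exists in each of the following cases:

1. The algorithm is deterministic and $n\ge\Delta^{150T}$.
2. The algorithm fails with probability at most $1/n$, $\log n\ge\Delta^{8T}$, and the input coloring, if any, has $\chi\le\Delta$.

*Proof.* By the girth bound, the identifiers in a vertex $(T+1)$-view are distinct. Attaching a path to one leaf completes the view to a valid $n$-vertex instance. The outputs of the center and of its neighbors depend only on their $T$-views. This proves case 1.

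In case 2, give each identifier its own random string. There are at most $(N\Delta)^{\Delta^{T+2}}<n$ vertex $(T+1)$-views, so some choice of strings succeeds at the centers of all of them. ∎

Fix a rule with defect $d$. For an edge $T$-view $z$ of $(u,v)$, let $U(z)$ contain just the color of $u$. Going down in $t$, define
$$U(w,e)=\bigcap_{w\to_e z}U(z),\qquad U(z)=\bigcup_{z\to w}U(w,e),$$
where $e$ is the type of the central edge of $z$.

Suppose that $c\notin U(w,e)$. Then we can choose $w\to_e z$ with $c\notin U(z)$, and $c\notin U(w',e)$ holds for every $z\to w'$. If we keep choosing in this way at port $e$, the final color of $u$ is not $c$, whatever happens at the other ports. We then call $e$ the *blocker* of $c$. Since $u$ receives some color, distinct ports can block at most $k-1$ distinct colors.

## 3 Cost Functions

### 3.1 States

Let $r=\binom k2$. For $\mu,\pi\in\mathbb R^k$, let $\mu\wedge\pi\in\mathbb R^r$ have the entries $\mu_a\pi_b-\mu_b\pi_a$, for $a<b$. The Binet–Cauchy identity states that
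$$\langle\mu\wedge\pi,\ \mu'\wedge\pi'\rangle=\langle\mu,\mu'\rangle\langle\pi,\pi'\rangle-\langle\pi,\mu'\rangle\langle\mu,\pi'\rangle.\tag{1}$$

A *state* is a tuple $\theta=(\mu,S,\Omega_0,\dots,\Omega_T)$, where $\mu\in\mathbb R^k$, $S$ is a $k\times k$ matrix, and each $\Omega_j$ is an $r\times r$ matrix. It is a point of $\mathbb R^m$, with $m=k+k^2+(T+1)r^2$. For $U\subseteq[k]$ and $-1\le t\le T$, let $\Theta_t(U)$ be the set of states that satisfy the following conditions.

- **(S1)** $(\mu,S)=\mathbb E(\pi,\pi\pi^\top)$ for some random probability vector $\pi$ supported on $U$.
- **(S2)** Each $\Omega_j$ is positive semidefinite and vanishes outside the rows and columns of pairs contained in $U$. Moreover, $\Omega_j=0$ for $j\le t$.
- **(S3)** $\sum_j\Omega_j[ab,ab]\le(\mu_a-S_{aa})+(\mu_b-S_{bb})$ for every pair $a<b$.
- **(S4)** $\sum_j\operatorname{tr}\Omega_j\ge(1-\operatorname{tr}S)/k$.

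This set is compact and convex, and it grows with $U$. For $c\in U$ it contains the state $\delta_c$, in which $\pi$ is the point mass at $c$ and all $\Omega_j$ are zero. Note that $\Theta_T(\{c\})=\{\delta_c\}$. A state is *pure* if $S=\mu\mu^\top$.

For $t\ge0$ and $\theta\in\Theta_t(U)$, let $\Pi_t\theta$ be the pure state obtained by replacing $S$ by $\mu\mu^\top$, and $\Omega_t$ by
$$W=\mathbb E\big[(\mu\wedge\pi)(\mu\wedge\pi)^\top\big].$$
So $\Pi_t$ records the variation of $\pi$ as movement in round $t$. The matrix $W$ depends only on $\theta$, since
$$W[ab,a'b']=\mu_a\mu_{a'}S_{bb'}-\mu_a\mu_{b'}S_{ba'}-\mu_b\mu_{a'}S_{ab'}+\mu_b\mu_{b'}S_{aa'}.\tag{2}$$
Clearly $\Pi_t\delta_c=\delta_c$.

**Lemma 3.1.** Let $\theta\in\Theta_t(U)$. Then $\|\theta\|_1\le k^3$, and $\|\theta-\delta_c\|_\infty\le1$ for all $c$. If $t\ge0$, then $\Pi_t\theta\in\Theta_{t-1}(U)$ and
$$\|\Pi_t\theta-\theta\|_1\le k^2(\operatorname{tr}S-\|\mu\|^2).$$

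*Proof.* The $\ell_1$ norm of a positive semidefinite matrix is at most its order times its trace. By (S3), $\|\theta\|_1\le2+r(k-1)\le k^3$, and all entries of the $\Omega_j$ lie in $[-1,1]$. The entries of $\mu$ and $S$ lie in $[0,1]$. This proves the first two claims.

Put $h=\pi-\mu$. Then $\mu\wedge\pi=\mu\wedge h$ and $\mathbb E\,hh^\top=S-\mu\mu^\top$. Conditions (S1) and (S2) for $\Pi_t\theta$ are immediate. Condition (S3) follows from $(\mu_ah_b-\mu_bh_a)^2\le h_a^2+h_b^2$.

The coordinates of $h$ sum to zero, so $\langle\mu,h\rangle^2\le(\|\mu\|^2-1/k)\|h\|^2$. By (1),
$$\|h\|^2/k\le\|\mu\wedge h\|^2\le\|h\|^2.$$
The left inequality gives (S4). The right one gives $\|\Pi_t\theta-\theta\|_1\le(k+r)\,\mathbb E\|h\|^2$, and $k+r\le k^2$. ∎

Set $H=2k+1$ and $\gamma=1/(8H^6)$. For two states in these sets, define
$$M=\langle\mu,\mu'\rangle,\qquad G=\sum_j\langle\Omega_j,\Omega_j'\rangle,\qquad \kappa(\theta,\theta')=\gamma G+\sqrt{\gamma^2G^2+M^2}.$$
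Both $M$ and $G$ are nonnegative, and $\kappa\ge M+\gamma G$. For $P>0$,
$$P\ge\kappa(\theta,\theta')\iff P\,\big(1-(M/P)^2\big)\ge2\gamma G.\tag{3}$$

**Lemma 3.2.** Let $t\ge0$, $\theta,\theta^\circ\in\Theta_t(U)$ and $\theta'\in\Theta_t([k])$. Then
$$|\kappa(\Pi_t\theta,\Pi_t\theta')-\kappa(\Pi_t\theta^\circ,\Pi_t\theta')|\le2k\,\|\theta-\theta^\circ\|_\infty\max_{c\in U}\mu'_c.$$

*Proof.* Let $\eta=\|\theta-\theta^\circ\|_\infty$ and $\beta=\max_{c\in U}\mu'_c$. The two values of $M$ differ by at most $k\eta\beta$.

By (2), the matrices $\Omega_j$ of $\Pi_t\theta$ and $\Pi_t\theta^\circ$ differ by at most $12\eta$ in each entry, and only in rows and columns of pairs inside $U$. By (S3), the corresponding submatrices of $\Pi_t\theta'$ have total trace at most $2r\beta$, and hence total $\ell_1$ norm at most $2r^2\beta$. So the two values of $G$ differ by at most $24r^2\eta\beta$. Consequently $\kappa$ changes by at most $(k+48\gamma r^2)\eta\beta\le2k\eta\beta$. ∎

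### 3.2 The Product Inequality

The next lemma is the source of the gain. Averaging on both sides preserves the inequality $AB\ge\kappa$, even after the variation has been recorded.

**Lemma 3.3.** Let $t\ge0$, and let $x$ and $y$ be independent random indices with finite supports. Let $\theta_x,\theta'_y\in\Theta_t([k])$ be pure states, and let $A_x,B_y\in[0,H]$. If $A_xB_y\ge\kappa(\theta_x,\theta'_y)$ for all $x,y$, then
$$\mathbb EA_x\cdot\mathbb EB_y\ \ge\ \kappa(\Pi_t\mathbb E\theta_x,\ \Pi_t\mathbb E\theta'_y).$$

*Proof.* Let $A,B,\mu,\mu'$ be the means of $A_x,B_y,\mu_x,\mu'_y$. Let $M_{xy},G_{xy}$ be the quantities $M,G$ for the pair $(\theta_x,\theta'_y)$. Put $D_{xy}=\langle\mu\wedge\mu_x,\ \mu'\wedge\mu'_y\rangle$. By purity and independence, the pair of states in the conclusion has
$$M=\mathbb EM_{xy},\qquad G=\mathbb EG_{xy}+\mathbb ED_{xy}^2.$$

If $A_x=0$, then $M_{xy}=G_{xy}=0$ for every $y$. Then also $\langle\mu_x,\mu'\rangle=0$, and $D_{xy}=0$ by (1). The case $B_y=0$ is symmetric. This proves the lemma when $AB=0$. Otherwise, pairs with $A_xB_y=0$ contribute nothing to the expectations below.

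Let $\tilde{\mathbb E}$ denote expectation with the density $A_xB_y/(AB)$. Put $\rho_{xy}=M_{xy}/(A_xB_y)\in[0,1]$. Under $\tilde{\mathbb E}$, its mean and its conditional means given $x$ and given $y$ are
$$\rho=\frac M{AB},\qquad\rho_x=\frac{\langle\mu_x,\mu'\rangle}{A_xB},\qquad\rho^y=\frac{\langle\mu,\mu'_y\rangle}{AB_y}.$$
Let $V=\tilde{\mathbb E}(\rho_{xy}-\rho)^2$. By (1), $D_{xy}=AB\,A_xB_y\,Z_{xy}$, where
$$Z_{xy}=\rho\rho_{xy}-\rho_x\rho^y=\rho(\rho_{xy}-\rho^y)+\rho^y(\rho-\rho_x).$$
Each of the two differences on the right has second moment at most $V$. Hence $\tilde{\mathbb E}Z_{xy}^2\le4V$, and
$$\mathbb ED_{xy}^2\le H^6\,\mathbb E[A_xB_yZ_{xy}^2]\le4H^6AB\,V=\frac{AB\,V}{2\gamma}.$$
Applying (3) to each pair $x,y$, we obtain
$$AB(1-\rho^2)=\mathbb E\big[A_xB_y(1-\rho_{xy}^2)\big]+AB\,V\ \ge\ 2\gamma\,\mathbb EG_{xy}+2\gamma\,\mathbb ED_{xy}^2=2\gamma G.$$
By (3), this is the claim. ∎

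We now define cost functions $f_z$ and $f_{w,e}$ on $\mathbb R^m$, whenever $U(z)$ or $U(w,e)$, respectively, is nonempty. For an edge $T$-view, $f_z$ is the constant 1 if the two endpoints have the same color, and the constant 0 otherwise. For a vertex view, let
$$f_{w,e}=\max_{w\to_e z}f_z.$$
For an edge $t$-view $z$ with $t<T$, let $\mathcal P(z)$ be the convex hull of the points
$$\big(\Pi_{t+1}\theta,\ f_{w,e}(\theta)\big),\qquad z\to w,\quad\theta\in\Theta_{t+1}(U(w,e)).\tag{4}$$
The states that occur in $\mathcal P(z)$ belong to $\Theta_t(U(z))$. Define
$$f_z(\theta)=\inf\{A+2k\|\theta-\theta^\circ\|_\infty:\ (\theta^\circ,A)\in\mathcal P(z)\}.$$

All cost functions are nonnegative, convex and $2k$-Lipschitz in $\ell_\infty$. By definition,
$$f_z(\Pi_{t+1}\theta)\le f_{w,e}(\theta)\qquad\text{for }w,\theta\text{ as in (4).}\tag{5}$$
Downward induction gives $f_z(\delta_c)\le1$ for $c\in U(z)$, and $f_{w,e}(\delta_c)\le1$ for $c\in U(w,e)$. By Lemma 3.1 and the Lipschitz property, every cost function is therefore at most $H$ on every set $\Theta_t(U)$.

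**Lemma 3.4.** For every edge $t$-view $z$, and all $\theta\in\Theta_t(U(z))$ and $\theta'\in\Theta_t(U(\bar z))$,
$$f_z(\theta)\,f_{\bar z}(\theta')\ge\kappa(\Pi_t\theta,\Pi_t\theta').$$

*Proof.* We use downward induction on $t$.

**Base ($t=T$):** Both sides are the indicator of a monochromatic edge.

**Induction step:** Take a point of the form (4) for $z$, coming from a view $w$, and one for $\bar z$, coming from a view $w'$. By (V2), these views form an edge $(t+1)$-view $z'$. We have $U(w,e)\subseteq U(z')$ and $f_{w,e}\ge f_{z'}$, and likewise on the other side. By the induction hypothesis, the points (4) satisfy the assumptions of Lemma 3.3. Hence
$$AB\ge\kappa(\Pi_t\theta^\circ,\Pi_t\theta')\qquad\text{for all }(\theta^\circ,A)\in\mathcal P(z),\tag{6}$$
whenever $(\theta',B)\in\mathcal P(\bar z)$.

Now consider any $\theta'\in\Theta_t([k])$ and $B\ge0$ that satisfy (6). For each $c\in U(z)$, the set $\mathcal P(z)$ contains a point $(\delta_c,A)$ with $A\le1$. Thus $B\ge\mu'_c$. By Lemma 3.2, for all $\theta\in\Theta_t(U(z))$ and $(\theta^\circ,A)\in\mathcal P(z)$,
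$$(A+2k\|\theta-\theta^\circ\|_\infty)\,B\ge\kappa(\Pi_t\theta,\Pi_t\theta').$$
Taking the infimum gives $f_z(\theta)B\ge\kappa(\Pi_t\theta,\Pi_t\theta')$.

In particular, the pair $(\theta,f_z(\theta))$ satisfies (6) with $\bar z$ in place of $z$. Applying the previous paragraph to this pair and to $\bar z$ completes the proof. ∎

## 4 The Lower Bound

### 4.1 Procedure Extend

We describe an adversary that grows a single label into a vertex $(T+1)$-view with a large defect. Let $q=1+1/\ln m$ and $\lambda=\sqrt{T\ln m}$. The adversary uses the regularizer
$$R(\theta)=\lambda\big(\|\theta\|_q^2+2k^5\operatorname{tr}S\big).$$
By Lemma 3.1, for $t\ge0$ and $\theta\in\Theta_t([k])$ we have $\|\Pi_t\theta\|_q^2-\|\theta\|_q^2\le2k^5(\operatorname{tr}S-\|\mu\|^2)$. Therefore
$$0\le R(\Pi_t\theta)\le R(\theta)\le2k^6\lambda.\tag{7}$$
For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [BCL94]. For our $q$, Hölder's inequality gives $\|h\|_1^2\le8\|h\|_q^2$. Thus, with $\sigma=\lambda/(8\ln m)$,
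$$R(\theta+h)\ge R(\theta)+\langle\nabla R(\theta),h\rangle+\sigma\|h\|_1^2.\tag{8}$$

We also need the following form of the Beck–Fiala theorem. It is proved in the appendix.

**Lemma 4.1.** For each $e$ in a finite set, let $g_e$ be a convex combination of vectors $g_{e,z}$ with $\|g_{e,z}\|_1\le K$. Then there are indices $z_e$ with $\|\sum_e(g_{e,z_e}-g_e)\|_\infty\le2K$.

**Lemma 4.2.** Let $w$ be a vertex $t$-view and $J$ a set of ports. Let $L\ne\emptyset$ be a set of colors with $L\subseteq U(w,e)$ for all $e\in J$. Then there are extensions $w\to_ez_e$, for $e\in J$, such that
$$\min_{\Theta_t(L)}\Big(R+\sum_{e\in J}f_{z_e}\Big)\ \ge\ \min_{\Theta_t(L)}\Big(R+\sum_{e\in J}f_{w,e}\Big)-\frac{4k^2}\sigma.$$

*Proof.* Let the minimum on the right be $\Phi$, attained at $\theta^*$. By optimality, there are subgradients $g_e$ of $f_{w,e}$ at $\theta^*$ such that
$$\Big\langle\nabla R(\theta^*)+\sum_eg_e,\ h\Big\rangle\ge0\qquad\text{whenever }\theta^*+h\in\Theta_t(L).$$
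Each $f_{w,e}$ is a maximum of finitely many convex functions. So $g_e$ is a convex combination of subgradients $g_{e,z}$ of those $f_z$ that attain the maximum at $\theta^*$. The Lipschitz property gives $\|g_{e,z}\|_1\le2k$.

Choose the $z_e$ by Lemma 4.1. By (8) and the subgradient inequalities, the function on the left is, at any point $\theta^*+h\in\Theta_t(L)$, at least
$$\Phi-4k\|h\|_1+\sigma\|h\|_1^2\ \ge\ \Phi-4k^2/\sigma.\qquad∎$$

**Algorithm 1: Procedure Extend($i$)**

1. Let $w$ be the 0-view with label $i$. Set $L:=[k]$ and $J:=[\Delta]$.
2. For $t=0,\dots,T$:
   - (a) While there are $e\in J$ and $c\in L\setminus U(w,e)$, take the lexicographically first such pair. Make $e$ the blocker of $c$, and delete $e$ from $J$ and $c$ from $L$.
   - (b) Set $\Phi_t:=\min_{\Theta_t(L)}\big(R+\sum_{e\in J}f_{w,e}\big)$.
   - (c) For each blocker $e$ of a color $c$, choose $w\to_ez_e$ with $c\notin U(z_e)$.
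   - (d) For $e\in J$, choose $z_e$ by Lemma 4.2 if $t<T$. If $t=T$, choose $z_e$ to maximize the constant $f_{z_e}$.
   - (e) Replace $w$ by the union of the views $z_e$.

As observed in Section 2, there are at most $k-1$ blockers, so $L$ never becomes empty.

**Lemma 4.3.** For every initial label, $d\ge\Phi_0-O_k(\sqrt{T\log 2T})$.

*Proof.* Let $\theta$ attain $\Phi_{t+1}$. Since $L$ only shrinks, $\Pi_{t+1}\theta$ lies in the set $\Theta_t(L)$ of iteration $t$. Evaluate the left side of Lemma 4.2 at this point. We use (7) for the regularizer, (5) for the ports that stay in $J$, and the bound $H$ for the $b_t$ ports that become blockers in iteration $t+1$. This gives
$$\Phi_t-4k^2/\sigma\le\Phi_{t+1}+Hb_t.$$
Summing over $t<T$, we get $\Phi_T\ge\Phi_0-4k^2T/\sigma-kH$.

By (7) and step (d), the center of the final view has at least $\Phi_T-2k^6\lambda$ neighbors of its own color. Both $\lambda$ and $T/\sigma$ are $O_k(\sqrt{T\log2T})$. ∎

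### 4.2 The Initial Label

**Lemma 4.4.** If $T\le\Delta$, then some initial label has
$$\Phi_0\ge\Delta/\sqrt k+\Omega_k(\Delta/T)-O_k(1+\Delta/\chi).$$

*Proof.* For a label $i$, let $J_i$ be the set $J$ in step (b) of iteration 0, and let $\theta_i$ attain $\Phi_0$. For $e\in J_i$, put $A_e(i)=f_{i,e}(\theta_i)$. Then $\Phi_0\ge\sum_{e\in J_i}A_e(i)$.

Let $\xi_i=(\mu_i,\sqrt\gamma\,\Omega_0,\dots,\sqrt\gamma\,\Omega_T)$, with the matrices taken from $\Pi_0\theta_i$. By Lemma 3.1, $\|\xi_i\|\le2$. By Lemma 3.4 and the bound $\kappa\ge M+\gamma G$,
$$A_e(i)A_e(j)\ge\langle\xi_i,\xi_j\rangle\qquad\text{if }i,j\text{ are }e\text{-compatible and }e\in J_i\cap J_j.\tag{9}$$

Divide the labels into $k+1$ classes. Label $i$ belongs to class $c$ if $\mu_i$ gives color $c$ mass greater than $3/4$, and to the last class if there is no such color. Let $I$ be a largest class, let $\mathbb E_I$ denote the average over $I$, and put $Y=\|\mathbb E_I\xi_i\|$.

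If $I$ is the class of a color, then $Y^2\ge9/16\ge1/k+1/16$. Otherwise $\|\mu_i\|^2\le3/4$ on $I$. By (S4), the $r(T+1)$ diagonal entries of the matrices $\Omega_j$ of $\Pi_0\theta_i$ then sum to at least $1/(4k)$. The Cauchy–Schwarz inequality gives
$$Y^2\ge\frac1k+\frac\gamma{16k^2r(T+1)}.$$
In both cases $Y\ge1/\sqrt k+\Omega_k(1/T)$.

Fix a port $e$. Put $a(i)=A_e(i)$ and $\zeta(i)=\xi_i$ if $i\in I$ and $e\in J_i$, and let both be zero otherwise. By (9), the function
$$F(i,j)=a(i)a(j)-\langle\zeta(i),\zeta(j)\rangle$$
is nonnegative on $e$-compatible pairs. It is at least $-4$ on all pairs.

For two fixed distinct input colors, $F$ is a sum of at most $m+1$ products of functions of the two identifiers, each bounded by $H$. By Lemma 2.1, its average over independent identifiers is at least $-(m+1)H^2\Delta^{-3}$. Two independent input colors agree with probability $1/\chi$. Since $T\le\Delta$, the average of $F$ over independent labels is at least $-O_k(1/\Delta+1/\chi)$.

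Let $\alpha_e$ be the fraction of labels $i\in I$ with $e\notin J_i$. The class $I$ has density at least $1/(k+1)$, and $\|\mathbb E_I\zeta-\mathbb E_I\xi\|\le2\alpha_e$. Hence
$$(\mathbb E_Ia)^2\ge\|\mathbb E_I\zeta\|^2-O_k(1/\Delta+1/\chi)\ge Y^2-O_k(\alpha_e+1/\Delta+1/\chi).$$
As $\mathbb E_Ia\ge0$ and $Y\ge1/\sqrt k$, it follows that $\mathbb E_Ia\ge Y-O_k(\alpha_e+1/\Delta+1/\chi)$.

Finally, sum over $e$ and use $\sum_e\alpha_e\le k-1$. The average of $\Phi_0$ over $I$ is at least $\Delta Y-O_k(1+\Delta/\chi)$. ∎

Lemmas 2.2, 4.3 and 4.4 together give our main result.

**Theorem 4.5.** There is an absolute constant $C$ with the following property. Let $k,\chi\ge2$, $\Delta\ge17$, $1\le T\le\Delta$ and $n\ge\Delta^{150T}$. Suppose that a deterministic algorithm computes, in fewer than $T$ rounds, a $d$-defective $k$-coloring of every legally $\chi$-colored $n$-vertex tree of maximum degree $\Delta$. Then
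$$d\ \ge\ \frac\Delta{\sqrt k}+\frac\Delta{k^C\,T}-k^C\Big(\frac\Delta\chi+\sqrt{T\log2T}\Big).$$
If $\log n\ge\Delta^{8T}$, the same holds for randomized algorithms that fail with probability at most $1/n$.

For randomized algorithms with $\chi>\Delta$, we restrict the inputs to $\Delta$ colors. This affects only the constant $C$.

Now let $k=p^2$ and $d\le\Delta/p+s$. Under the assumptions of the theorem, one of the terms $s$, $k^C\Delta/\chi$ and $k^C\sqrt{T\log2T}$ is at least $\Delta/(3k^CT)$. Solving for $T$ yields the following bound.

**Corollary 4.6.** Let $p,\chi\ge2$, $\Delta\ge17$ and $s\ge0$. A deterministic algorithm that computes a $(\Delta/p+s)$-defective $p^2$-coloring of legally $\chi$-colored trees needs at least
$$p^{-O(1)}\cdot\min\Big\{\chi,\ \frac\Delta{s+1},\ \frac{\Delta^{2/3}}{\log^{1/3}\Delta},\ \log_\Delta n\Big\}-1$$
rounds. For randomized algorithms with failure probability at most $1/n$, replace $\log_\Delta n$ by $\log_\Delta\log n$.

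An algorithm that works from scratch can ignore an input coloring, so for such algorithms the term $\chi$ may be dropped. For $n=\Delta^\Delta$ we have $\log^* n=O(\log^*\Delta)$. This gives the next corollary.

**Corollary 4.7.** Let $p\ge2$ be constant. If a deterministic algorithm computes a $\lfloor\Delta/p\rfloor$-defective $p^2$-coloring in $f(\Delta)+O(\log^* n)$ rounds, then $f(\Delta)=\Omega(\Delta^{2/3}/\log^{1/3}\Delta)$. If a legal $\chi$-coloring is given, with $\chi\le\Delta^{2/3}/\log^{1/3}\Delta$ and $n\ge\Delta^\chi$, then the deterministic complexity is $\Theta(\chi)$ as $\chi\to\infty$.

## 5 Procedure Fast-Refine

For defect $(1/p+\epsilon)\Delta$, the two sweeps need not use exactly opposite orders. Suppose that each vertex $v$ acts at time $s_1(v)$ in the first sweep and at time $s_2(v)$ in the second. Say that $u$ *dominates* $v$ if $s_1(u)\ge s_1(v)$ and $s_2(u)\ge s_2(v)$. A vertex can react to every neighbor that does not dominate it. We construct short schedules in which every vertex has at most $\epsilon\Delta$ dominating neighbors.

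We use Kuhn's algorithm [K09], which computes a $d$-defective $O((\Delta/(d+1))^2)$-coloring in $O(\log^* n)$ rounds.

**Algorithm 2: Procedure Fast-Refine($p,\epsilon$)**

1. Compute a $\lfloor\epsilon\Delta/2\rfloor$-defective $O(\epsilon^{-2})$-coloring. Ignore its monochromatic edges from now on.
2. Take a prime $Q=O(1/\epsilon)$ with $Q\ge4/\epsilon$ and $Q^2$ at least the number of colors. Assign distinct polynomials of degree at most 1 over $\mathbb Z_Q$ to the colors, and let $P_v$ be the polynomial of $v$. Put $b=\lceil\sqrt Q\rceil$, and write $P_v(x)=b\,h_v(x)+l_v(x)$ with $0\le h_v(x),l_v(x)<b$.
3. Call $x$ *crowded* for $v$ if more than $2\Delta/Q$ neighbors $u$ are already placed at $x$ or satisfy $P_u(x)=P_v(x)$. For $h=b-1,\dots,0$, spend one round as follows. Each unplaced vertex $v$ that has an uncrowded $x$ with $h_v(x)=h$ places itself at one such $x$.
4. A vertex $v$ placed at $x$, with $h=h_v(x)$ and $l=l_v(x)$, sets
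$$s_1(v)=2bx+h+l,\qquad s_2(v)=2b(Q-1-x)+h+(b-1-l).$$
5. At time $s_1(v)$ of the first sweep, $v$ takes the value $\psi(v)\in[p]$ that is least used by its neighbors $u$ with $s_1(u)<s_1(v)$.
6. At time $s_2(v)$ of the second sweep, $v$ takes the value $\Psi(v)\in[p]$ that is least used by its neighbors $u$ with $s_1(u)\ge s_1(v)$ and $s_2(u)<s_2(v)$. Its color is $(\psi(v),\Psi(v))$.

**Lemma 5.1.** Every vertex is placed. Among the neighbors retained in step 1, at most $\epsilon\Delta/2$ dominate it.

*Proof.* Over the whole execution, a neighbor $u$ of $v$ is counted for at most two points: its own place, and the root of $P_u-P_v$ if there is one. So some point is never crowded for $v$, and $v$ is placed.

Suppose that $u$ dominates $v$. The two inequalities force $u$ and $v$ to have the same place $x$, and they give $h_u(x)-h_v(x)\ge|l_u(x)-l_v(x)|$. Hence either $u$ was placed at $x$ before $v$, or $P_u(x)=P_v(x)$. Since $x$ was not crowded when $v$ chose it, there are at most $2\Delta/Q\le\epsilon\Delta/2$ such neighbors. ∎

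Every other retained neighbor of $v$ is considered in exactly one of steps 5 and 6. By the pigeonhole principle, at most $\Delta/p$ of these neighbors share the color of $v$. Steps 2–6 take $O(bQ)$ rounds. We have proved the following theorem.

**Theorem 5.2.** For every integer $p\ge1$ and every $0<\epsilon\le1$, Procedure Fast-Refine deterministically computes a $(1/p+\epsilon)\Delta$-defective $p^2$-coloring in $O(\epsilon^{-3/2}+\log^* n)$ rounds.

## 6 Three and Four Colors

In this section there is no input coloring, and $T$ is arbitrary. We define, by downward recursion on $t$, when an edge $t$-view $z$ *holds* a set $P$ of colors. We require that $P\subseteq U(\bar z)$. If $t<T$, we also require that whenever $z\to w$ and $P\subseteq U(w,e)$, some extension $w\to_ez'$ holds $P$.

If $|P|\le1$, the first requirement implies the second. Indeed, choose $\bar z\to w'$ with $P\subseteq U(w',e)$, combine $w'$ with $w$ by (V2), and use induction.

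**Lemma 6.1.** If $P\subseteq U(z)\cap U(\bar z)$, then $z$ or $\bar z$ holds $P$.

*Proof.* This is clear for $t=T$. Let $t<T$, and suppose that neither view holds $P$. Then there are $z\to w$ and $\bar z\to w'$ with $P\subseteq U(w,e)\cap U(w',e)$, such that no extension of $w$ or $w'$ at port $e$ holds $P$. Their union $z'$ satisfies $P\subseteq U(z')\cap U(\bar z')$. By induction $z'$ or $\bar z'$ holds $P$, a contradiction. ∎

**Lemma 6.2.** Every rule with $k$ colors has defect $d\ge\lfloor2\Delta/k\rfloor-k+1$.

*Proof.* Give port $e$ the pair $P_e=\{2e-1,2e\}$, taken modulo $k$. Each color lies in at least $\lfloor2\Delta/k\rfloor$ of the pairs. Call a vertex view $w$ *good for $e$* if some extension $w\to_ez$ holds $P_e\cap U(w,e)$.

Suppose that the identifiers $i,j$ form an edge of type $e$ and $P_e\cap U(i,e)=P_e\cap U(j,e)$. By Lemma 6.1, one of them is good for $e$. Thus the identifiers that are not good for $e$ split into four sets, none of which spans an edge of type $e$. By Lemma 2.1, each of these sets has density at most $\Delta^{-3/2}$. Since $4\Delta\cdot\Delta^{-3/2}<1$, some identifier is good for all ports.

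Start from this identifier. At each vertex view $w$, process the ports that are not blockers one at a time.

- If $P_e\setminus U(w,e)$ contains an unblocked color, make $e$ the blocker of one such color.
- Otherwise replace $P_e$ by $P_e\cap U(w,e)$, and choose an extension that holds the new $P_e$.

Blockers choose their extensions as in Section 2. The next view $w'$ is again good for every port $e$ that is not a blocker. If $P_e\subseteq U(w',e)$, this is the definition of holding. Otherwise $|P_e\cap U(w',e)|\le1$, and the remark before Lemma 6.1 applies.

The final color $c$ of the center was never blocked, so it was never removed from any $P_e$. Every port that is not a blocker ends with $P_e\subseteq U(\bar z)$, and this last set contains only the color of the neighbor. Hence all ports whose initial pair contains $c$, apart from at most $k-1$ blockers, lead to neighbors of color $c$. ∎

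Lemma 2.2 now gives the following result.

**Theorem 6.3.** Let $k\ge2$, $\Delta\ge17$ and $d<\lfloor2\Delta/k\rfloor-k+1$. On trees of maximum degree $\Delta$, $d$-defective $k$-coloring requires $\Omega(\log_\Delta n)$ deterministic rounds, and $\Omega(\log_\Delta\log n)$ rounds with failure probability at most $1/n$. In particular, this applies to three colors with $d<\lfloor2\Delta/3\rfloor-2$, and to four colors with $d<\lfloor\Delta/2\rfloor-3$.

## Appendix: Some Proofs

**Proof of Lemma 2.1.** Morgenstern [M94] proved that for every power of two $q$ and every even $h\ge2$, there is a connected non-bipartite $(q+1)$-regular graph on $N=q^{3h}-q^h$ vertices, with girth at least $\frac23\log_qN$, whose nontrivial eigenvalues have absolute value at most $2\sqrt q$. Take $\Delta^{11}\le q<2\Delta^{11}$ and $h=2T+2$. The size and the girth are then as required. Put $D=q+1$.

Give the edges independent uniform types. For a type $e$ and $a,b\in\{\pm1\}^N$, let $Z$ be the sum of $a(i)b(j)$ over the ordered pairs forming an edge of type $e$. By the eigenvalue bound, the expectation of $Z\Delta/(ND)$ is within $2/\sqrt D$ of $\bar a\bar b$. By Hoeffding's inequality,
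$$\Pr\big[\,|Z-\mathbb EZ|\ge ND/\Delta^5\,\big]\le2\exp(-ND/\Delta^{10})\le2\exp(-N\Delta).$$
There are $\Delta4^N$ choices of $e,a,b$, so some assignment of types avoids all these events.

Next, take a balanced orientation of the graph. At each vertex, retype $\Delta$ outgoing edges as $1,\dots,\Delta$. This ensures property 1, and changes each $Z$ by at most $2N\Delta$. Now
$$|Z\Delta/(ND)-\bar a\bar b|\le2\Delta^{-4}.$$
By bilinearity, this extends to all $a,b\in[-1,1]^N$. Dividing by the case $a=b=1$ gives property 2, with error at most $5\Delta^{-4}\le\Delta^{-3}$. ∎

**Proof of Lemma 4.1.** We modify the coefficients of the convex combinations. Call a coefficient *floating* if it lies strictly between 0 and 1, and suppose that there are $F>0$ floating coefficients. An index $e$ that has one has at least two, so at most $F/2$ indices are involved.

Call a coordinate *heavy* if its absolute values in the vectors with floating coefficients sum to more than $2K$. Fewer than $F/2$ coordinates are heavy. Hence some nonzero change of the floating coefficients preserves the sum of the coefficients of every $e$, and every heavy coordinate of the total. Move in this direction until a coefficient reaches 0 or 1, and repeat.

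In the end each $e$ has a single coefficient equal to 1. A coordinate of the total does not change while it is heavy, and it changes by at most $2K$ afterwards. ∎

## References

- [ABDR04] A. Ambainis, H. Buhrman, Y. Dodis, H. Röhrig. Multiparty quantum coin flipping. CCC 2004.
- [B19] S. Brandt. An automatic speedup theorem for distributed problems. PODC 2019.
- [BBd+26] A. Balliu, S. Brandt, F. d'Amore, K. Kashyap, F. Kuhn, Y. Maus, D. Olivetti, G. Schmid, J. Suomela. A lower bound for distributed vertex coloring. arXiv:2612.21181.
- [BBH+19] A. Balliu, S. Brandt, J. Hirvonen, D. Olivetti, M. Rabie, J. Suomela. Lower bounds for maximal matchings and maximal independent sets. FOCS 2019.
- [BBK+24] A. Balliu, S. Brandt, F. Kuhn, D. Olivetti, J. Saarhelo. Towards fully automatic distributed lower bounds. arXiv:2410.20224.
- [BBKO22] A. Balliu, S. Brandt, F. Kuhn, D. Olivetti. Distributed Δ-coloring plays hide-and-seek. STOC 2022.
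- [BCG+22] S. Brandt, Y.-J. Chang, J. Grebík, C. Grunau, V. Rozhoň, Z. Vidnyánszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. ITCS 2022.
- [BCL94] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. 115, 1994.
- [BE09] L. Barenboim, M. Elkin. Distributed (Δ+1)-coloring in linear (in Δ) time. STOC 2009; arXiv:0812.1379.
- [BEG18] L. Barenboim, M. Elkin, U. Goldenberg. Locally-iterative distributed (Δ+1)-coloring below Szegedy–Vishwanathan barrier. PODC 2018.
- [BF81] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math. 3, 1981.
- [BHL+19] A. Balliu, J. Hirvonen, C. Lenzen, D. Olivetti, J. Suomela. Locality of not-so-weak coloring. SIROCCO 2019.
- [C86] R. Cleve. Limits on the security of coin flips when half the processors are faulty. STOC 1986.
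- [FK26a] M. Fuchs, F. Kuhn. Greedy-like defective coloring: distributed algorithms and applications. arXiv:2608.02386.
- [FK26b] M. Fuchs, F. Kuhn. Distributed (Δ+1)-coloring in O(√Δ + log* n) rounds. arXiv:2610.16575.
- [K09] F. Kuhn. Weak graph colorings: distributed algorithms and applications. SPAA 2009.
- [L92] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput. 21, 1992.
- [M16] A. Marks. A determinacy approach to Borel combinatorics. J. Amer. Math. Soc. 29, 2016.
- [M21] Y. Maus. Distributed graph coloring made easy. SPAA 2021.
- [M94] M. Morgenstern. Existence and explicit constructions of q+1 regular Ramanujan graphs for every prime power q. J. Combin. Theory Ser. B 62, 1994.
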